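# When Can a Cause Hide? Faithfulness and Greedy Selection with Directed Information in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a direct cause can carry no *directed information* to its effect. In discrete time this happens through cancellation or parity. For this reason causal discovery assumes faithfulness, and greedy covariate selection assumes approximate submodularity. We answer the question for finite-state networks in continuous time with positive rates, by characterizing the mechanisms for which some surrounding network can hide a parent. If the target updates at the rings of a Poisson clock and its updates are recorded, no such mechanism exists. Every parent then has positive directed information given every set of other processes, for all parameter values and with any feedback or latent confounding. We prove two lower bounds that do not depend on the size of the network. One is polynomial in the edge strength. The other has the optimal dependence, up to a logarithm, on the size of the conditioning set. As a consequence, plain greedy selection finds near-optimal covariates and recovers the causal graph from one trajectory of logarithmic length.

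## 1 Introduction

Many questions about interacting random processes come down to choosing the few processes that best predict a target. Directed information (DI) is the standard model-free score for this choice [2], and the standard algorithm adds the process with the largest conditional DI until nothing more is gained. The algorithm can fail completely. If the target is a noisy parity of several i.i.d. fair bit streams, each stream alone has zero DI. A direct effect can also be cancelled by a confounder.

The literature excludes these failures by assumption. Zhou and Spanos [1] argue that the selection objective is often nearly submodular, and bound the performance of greedy selection by a submodularity index computed for each instance. Quinn, Pinar and Kiyavash [3] assume a relaxed form of submodularity. In causal discovery the corresponding hypothesis is faithfulness. The version for processes that concerns us is Mogensen's *parent faithfulness* [6]: no conditioning set makes a direct cause uninformative. In Bayesian networks, faithfulness holds for almost all parameters [4], but its quantitative form can fail on a large part of the parameter space [5]. Statements covering all parameters typically rely on sign constraints, as with total positivity [8] or the conjecture for linear Hawkes processes in [7].

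In this work we show that the situation changes when processes move one at a time. Our contributions are:

1. An exact characterization of the mechanisms in which a parent can be hidden. It implies that parent faithfulness is automatic for targets with a recorded Poisson clock, as long as the target's own past is conditioned on.
2. Uniform lower bounds on the conditional DI of a parent, with no assumption of genericity, monotonicity, reversibility, stationarity or mixing.
3. Guarantees for greedy selection and structure learning that assume neither submodularity nor faithfulness.

The closest earlier work is on learning from Glauber dynamics. We borrow the idea of examining short bursts of updates from Bresler, Gamarnik and Shah [9]. Gaitonde, Moitra and Mossel [10] designed a burst statistic that bypasses the parity barrier for bounded-degree Markov random fields, even with unobserved sites. In [11] they used products of rates around cycles to learn Ising models when only changes of state are seen. These papers show that a purpose-built statistic detects an edge. They do not bound conditional DI, for which one must show that no posterior over the hidden variables can cancel the edge. Our analysis of greedy selection follows the entropy argument of Bresler [12].

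Section 2 sets up the model. Section 3 characterizes hidden causes, Section 4 gives the quantitative bounds, and Section 5 applies them to structure learning. All proofs are in the supplementary material after the references.

## 2 Preliminary

**Asynchronous Networks** Let $V$ be a set of $N$ nodes. Node $v$ has a state space $\Sigma_v$ with $2\le|\Sigma_v|\le q$. It also has a set of *moves* $E_v\subseteq\Sigma_v^2$, possibly including self-loops, which makes $\Sigma_v$ strongly connected. In configuration $x$, node $v$ moves to $b$ at rate $K_v(x,b)$. For some $\lambda>0$ we require

$$K_v(x,b)\ge\lambda\ \text{ if }(x_v,b)\in E_v,\qquad K_v(x,b)=0\ \text{ otherwise},\qquad \sum_bK_v(x,b)\le1 .$$

The parents $\mathrm{pa}(v)$ are the other nodes on which $K_v$ depends. The graph may have cycles, and the law of $X(0)$ is arbitrary.

To construct the process, give the nodes independent rate-one Poisson clocks. When its clock rings, $v$ uses a fresh uniform *label* to move to $b$ with probability $K_v(x,b)$. With the remaining probability nothing happens. The *record* of $v$ consists of its initial state and the times and destinations of its moves.

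Without self-loops this is a continuous time Bayesian network [13], in which only changes are recorded. We call $v$ **clocked** if $\sum_bK_v(x,b)=1$ for all $x$. A clocked node is resampled from an arbitrary conditional probability table at each ring, and every resampling is recorded, as in [9, 10]. Finite memory is covered by taking the last few values as the state.

**Directed Information** Fix a target $i$ and a horizon $T\ge1$. For $S\subseteq V\setminus\{i\}$, let $\mathcal F^S_t$ be generated by the records of $S\cup\{i\}$ on $[0,t]$, and put

$$m^S_t(b)=E\big[K_i(X(t),b)\mid\mathcal F^S_t\big].$$

With $\phi(u)=u\log u$, the DI from $S$ to $i$ per unit time is defined by the usual intensity formula [14, 15]:

$$f(S)=\frac1T\int_0^TE\sum_b\Big[\phi\big(m^S_t(b)\big)-\phi\big(m^\emptyset_t(b)\big)\Big]dt. \tag{1}$$

Lemma 4 identifies (1) with the limit of the discrete-time DI of the sampled processes. Clearly $f\le q$. Since $1\le\phi''\le1/\lambda$ on $[\lambda,1]$, Taylor's formula and the tower property give, for $S\subseteq S'$,

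$$\frac1{2T}\int_0^TE\|m^{S'}_t-m^S_t\|_2^2\,dt\ \le\ f(S')-f(S)\ \le\ \frac1{2\lambda T}\int_0^TE\|m^{S'}_t-m^S_t\|_2^2\,dt. \tag{2}$$

We write $S+j=S\cup\{j\}$. The derivative $f_j(S)=f(S+j)-f(S)$ is the DI from $j$ to $i$ causally conditioned on $S$. Whenever it appears, $S\subseteq V\setminus\{i,j\}$.

## 3 Problem Formulation and Faithfulness Analysis

**Hidden Causes** Causal covariate selection [1] maximizes $f(S)$ under a bound on $|S|$. A parent $j$ is *hidden* at $S$ if $f_j(S)=0$. It is then invisible both to the greedy step and to the conditional Granger test. Nodes outside $S\cup\{i,j\}$ may be thought of as latent.

A *context* $z$ is a joint state of $\mathrm{pa}(i)\setminus\{j\}$. The *mechanism* of $i$ is the family of matrices $A_{c,z}$, where $A_{c,z}(y,b)$ is the rate of the move $y\to b$ when $x_j=c$ and the context is $z$. The *weight* $A[u]$ of a walk $u$ is the product of its rates. Fix a root $o\in\Sigma_i$ and a path $P_y$ from $o$ to each $y$, with $P_o$ empty. Put $h_{c,z}=(A_{c,z}[P_y])_{y\in\Sigma_i}$.

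**Definition 1** *A mechanism is concealable if both conditions below hold.*

*(C1) For every $z$, the weight of each simple cycle under $A_{c,z}$, self-loops included, does not depend on $c$.*

*(C2) For every class $\mathcal C$ of contexts sharing the same cycle weights, there are strictly positive probability vectors $\rho_c$ on $\mathcal C$ such that $\sum_{z\in\mathcal C}\rho_c(z)h_{c,z}$ does not depend on $c$.*

**Characterization** These conditions involve only the rates of the target, yet they decide whether any network can hide the edge.

**Theorem 1**

*(a) If $f_j(S)=0$ for some $S$, in any network and from any initial law, then the mechanism of $i$ is concealable.*

*(b) Every concealable mechanism with at least two contexts occurs in a stationary three-node network with positive rates in which the records of $i$ and $j$ are independent and $f_j(\emptyset)=0$. The third node has the contexts as its states.*

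*(c) A clocked mechanism that depends on $c$ is never concealable. Hence, if $i$ is clocked, $f_j(S)>0$ for every parent $j$ and every $S$.*

For example, let $c,z\in\{\pm1\}$, and resample the target to $cz$ with probability $3/4$ and to $-cz$ otherwise. If only changes are recorded, the only cycle has weight $3/16$, and uniform vectors $\rho_c$ satisfy (C2). So a suitable network makes cause and effect independent. If all resamplings are recorded, no network can do so. Even when only changes are recorded, a parent that alters a single cycle weight can never be hidden.

## 4 Quantitative Bounds and Performance Guarantee

**Edge Strength and Lower Bounds** Define

$$a(z)=\max_{c,c',y,b}|A_{c,z}(y,b)-A_{c',z}(y,b)|,\qquad a^\circ(z)=\max_{c,c',\gamma}|A_{c,z}[\gamma]-A_{c',z}[\gamma]|,$$

where $\gamma$ ranges over simple cycles. The *strength* $\alpha$ and the *cycle strength* $\beta$ of $j\to i$ are the expectations of $a$ and $a^\circ$ at the context of $X(t)$, averaged over $t\in[0,T]$. The *peak strength* is $\bar a_j=\max_za(z)$.

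A *shield* for $S$ is a set $Z\subseteq V\setminus\{i,j\}$ that contains $(\mathrm{pa}(i)\cup\mathrm{pa}(j))\setminus\{i,j\}$ and meets every directed path from $\{i,j\}$ to $S$, endpoints included. Put $D=|Z|+2$. If in-degrees are at most $d$, we can take $D\le2d+2+|S|$. If out-degrees are also at most $d$, we can take $D\le4d+2$ for every $S$.

**Theorem 2**

*(a) If $i$ is clocked, then $f_j(S)\ge(\lambda\alpha/D)^C$, where $C$ depends only on $q$.*

*(b) If $i$ has at most $d$ parents, whether clocked or not, then $f_j(S)\ge(\lambda\beta/D)^C$, where $C$ depends only on $q$ and $d$.*

By (2), $f_j(V\setminus\{i,j\})\le q\alpha/\lambda$. So for a clocked target,

$$f_j(S)\ \ge\ \Big(\frac{\lambda^2}{qD}\,f_j(V\setminus\{i,j\})\Big)^{C}.$$

Submodularity would give $f_j(S)\ge f_j(V\setminus\{i,j\})$. This diminishing returns inequality therefore always holds up to a polynomial.

When out-degrees are unbounded, Theorem 2 decays like a large power of $|S|$, which is too fast for analyzing greedy selection. The next bound has the right decay and restricts only the in-degree of the target.

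**Theorem 3** *Let $i$ be clocked with at most $d$ parents, and let $j\to i$ have strength at least $\alpha>0$. There is $\kappa=\kappa(q,\lambda,d,\alpha)>0$ such that*

$$f_j(S)\ge\frac{\kappa}{|S|+1}\qquad\text{for every }S.$$

Both the decay in $|S|$ and the polynomial loss are unavoidable.

**Proposition 1** *There are binary networks with $\lambda=1/4$, $T=1$ and a clocked target in which:*

*(a) the only parent $j$ has strength $1/2$, and $f_j(S)=O(\log|S|/|S|)$ with $|S|$ arbitrarily large;*

*(b) for any given $0<\alpha\le1/2$, $f(\{1\})+f(\{2\})\le4\alpha^4$ while $f(\{1,2\})\ge\alpha^2/8$.*

**Greedy Algorithm** Let $S_0=\emptyset$. Obtain $S_k$ from $S_{k-1}$ by adding a node of largest derivative, as long as any node remains.

**Corollary 1** *Let $i$ be clocked with at most $d$ parents, and let $0<\varepsilon<1$.*

*(a) There is $k=k(q,\lambda,d,\varepsilon)$ such that $f(S_k)\ge f(V\setminus\{i\})-\varepsilon$ and $S_k$ contains every parent with $\bar a_j\ge\varepsilon$.*

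*(b) If all in-degrees and out-degrees are at most $d$, then for every $S\subsetneq V\setminus\{i\}$,*

$$\max_jf_j(S)\ge\kappa'\,\big(f(V\setminus\{i\})-f(S)\big)^C,$$

*with $\kappa'=\kappa'(q,\lambda,d)>0$ and $C=C(q)$. Thus $O_{q,\lambda,d}(\varepsilon^{-C})$ greedy steps reach $f(V\setminus\{i\})-\varepsilon$.*

The greedy set may have more than $d$ elements. However, its size does not depend on $N$, and it competes with every subset of the network.

## 5 Application: Causal Structure Learning

**Data and Setup** Observe one trajectory on $[0,M]$. Cut it into $M$ unit blocks, and cut each block into $n$ equal slots. In each slot, code a node by the destination of its first move, or by a blank if it has none. Let $Y_u$ be the symbol of $i$ in slot $u$. Let $J^S_u$ consist of the states at the start of the block and the first $u$ symbols of the nodes in $S\cup\{i\}$. The plug-in DI is

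$$\hat f(S)=\sum_{u=0}^{n-1}\Big[\hat H(Y_{u+1}\mid J^\emptyset_u)-\hat H(Y_{u+1}\mid J^S_u)\Big], \tag{3}$$

where entropies are taken under the empirical law of the blocks. We use the deterministic greedy method of [1], followed by pruning.

> **Algorithm 1** For each target $i$:
> 1. Run $\min(k,N-1)$ greedy steps on $\hat f$, obtaining $S$.
> 2. Return $\{j\in S:\hat f(S)-\hat f(S\setminus\{j\})>\vartheta\}$.

**Theorem 4** *Suppose every node is clocked and has at most $d$ parents, and every edge has peak strength at least $\bar a>0$. There are $k,n,\vartheta,C$, depending only on $q,\lambda,d,\bar a$, with the following property. From any initial state, if $M\ge C\log(2N/\delta)$, Algorithm 1 returns all parent sets with probability at least $1-\delta$. It runs in time $O(N^2M)$ on the coded data.*

For Glauber dynamics on bounded-degree Markov random fields, [10] achieves the same dependence on $N$ with much better constants. Theorem 4 concerns the generic DI method, and it allows arbitrary directed mechanisms and unbounded out-degree.

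## 6 Conclusion

In continuous time, a direct cause can be hidden only under an explicit condition on the mechanism of its effect. Recording the updates of a Poisson-clocked target removes even this exception, and greedy selection is then correct without any submodularity assumption. Our results concern direct causes, and we make no claim about cancellation among indirect paths. The exponent in Theorem 2 is not explicit, and the constants in Theorems 3 and 4 are very large. Their true sizes remain open.

## References

[1] Y. Zhou, C. J. Spanos. Causal meets submodular: subset selection with directed information. NIPS, 2016.

[2] C. J. Quinn, N. Kiyavash, T. P. Coleman. Directed information graphs. *IEEE Trans. Inf. Theory*, 2015.

[3] C. J. Quinn, A. Pinar, N. Kiyavash. Bounded degree approximations of stochastic networks. arXiv:1506.04767.

[4] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

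[5] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.

[6] S. W. Mogensen. Faithful graphical representations of local independence. arXiv:2310.13796.

[7] S. W. Mogensen. Causal screening for dynamical systems. arXiv:1909.13186.

[8] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth, P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.*, 2017.

[9] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2018.

[10] J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. STOC, 2025.

[11] J. Gaitonde, A. Moitra, E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

[12] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.

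[13] U. Nodelman, C. R. Shelton, D. Koller. Continuous time Bayesian networks. UAI, 2002.

[14] T. Weissman, Y.-H. Kim, H. H. Permuter. Directed information, causal estimation, and communication in continuous time. *IEEE Trans. Inf. Theory*, 2013.

[15] R. E. Spinney, M. Prokopenko, J. T. Lizier. Transfer entropy in continuous time, with applications to jump and neural spiking processes. *Phys. Rev. E*, 2017.

[16] L. C. G. Rogers, J. W. Pitman. Markov functions. *Ann. Probab.*, 1981.

[17] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Supplementary Material: Proofs

## A Bursts in a Frozen Network

We first study $i$ and $j$ when all other nodes are frozen in an unknown state. A *table* $\theta$ lists the rates of $i$ and $j$ as functions of $(x_j,x_i)$. In particular it contains the matrices $A_c$ of $i$, so $a$ and $a^\circ$ are functions of $\theta$. Every configuration determines a table.

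A *word* is a sequence of letters "$v$ moves to $b$", with $v\in\{i,j\}$. Given a starting pair $(c_0,o)$, the weight $w_\omega(\theta)$ of a word $\omega$ is the product of its successive rates. Write $\omega b$ for $\omega$ followed by a move of $i$ to $b$. For a finitely supported law $\nu$ on tables, with expectation $\nu[\cdot]$, define the *defect*

$$\mathrm{Def}_L(\nu)=\sum_{\omega,\omega',b}\big|\nu[w_{\omega b}]\,\nu[w_{\omega'}]-\nu[w_{\omega'b}]\,\nu[w_\omega]\big|.$$

The sum runs over words $\omega,\omega'$ of length at most $L$ with the same subsequence of $i$-letters. Zero defect says that the moves of $j$ do not change the Bayesian prediction of the next move of $i$.

**Lemma 1**

*(a) There is $L=L(q)$ such that, if all $A_c$ are stochastic and $\mathrm{Def}_L(\nu)=0$, then $a=0$ on the support of $\nu$.*

*(b) There is $L=L(q,d)$ such that, if $(A_c)_c$ takes at most $q^d$ values and $\mathrm{Def}_L(\nu)=0$, then $a^\circ=0$ on the support of $\nu$.*

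**Proof** Fix $c$, and put $A=A_{c_0}$ and $B=A_c$. Let $+$ be a simple path of $j$ from $c_0$ to $c$, and let $-$ be a simple path back. Let $\nu_0\propto w_{+-}\,\nu$ and $\nu_1\propto w_+\,\nu$ be probability measures. They have the same support as $\nu$. A *loop* is a walk of $i$ from $o$ to $o$.

Let $v$ be a walk from $o$, and let $u$ be a loop. Multiplying one-step predictions shows that $v$ has the same conditional weight after the words $+-$ and $+$. It also has the same conditional weight after $+u-$ and $+-u$. In these words $j$ moves only while $i$ is at $o$. Hence

$$\nu_0\big[A[v]\big]=\nu_1\big[B[v]\big], \tag{4}$$

$$\nu_0\big[B[u]A[v]\big]=\chi_u\,\nu_0\big[A[u]A[v]\big],\qquad \chi_u=\frac{\nu_0[B[u]]}{\nu_0[A[u]]}, \tag{5}$$

provided that $L$ is at least the length of the words involved.

*An invariance property.* Take loops $u_1,\dots,u_k$ of length at most $3q$ and a degree bound $g$, and let $L\ge2q+12gkq$. Put $\xi=(A[u_l])_l$, $\zeta=(B[u_l])_l$ and $r=\zeta/\xi$, with all vector operations taken coordinatewise. Let $\mathcal I$ be the space of polynomials of degree at most $g$ in each variable that vanish at $\xi(\theta)$ for all $\theta$ in the support. We claim that

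$$F\big(\xi(\theta)\,r(\theta)^n\big)=0\quad\text{for all }F\in\mathcal I,\ \theta\in\operatorname{supp}\nu,\ n=0,1,2,\dots \tag{6}$$

Monomials in $\xi$ are weights of concatenated loops. Let $G=(2g,\dots,2g)$, and let $\tilde\nu\propto\xi^G\nu_0$ be a probability measure. For a multi-index $p\le G$, apply (5) with $u$ corresponding to $p$. Taking $v$ to correspond to $G-p$ gives $\tilde\nu[r^p]=\chi_u$. Taking $v$ to correspond to $G$ gives $\tilde\nu[\zeta^p]=\chi_u\tilde\nu[\xi^p]$. Thus

$$\tilde\nu[\zeta^p]=\tilde\nu[\xi^p]\,\tilde\nu[r^p]. \tag{7}$$

Let $F\in\mathcal I$. By (4), $\nu_1[F(\zeta)^2]=\nu_0[F(\xi)^2]=0$, so $F(\zeta)$ vanishes on the support. By (7),

$$0=\tilde\nu[F(\zeta)^2]=\sum_{\theta,\theta'}\tilde\nu(\theta)\tilde\nu(\theta')\,F\big(\xi(\theta)r(\theta')\big)^2.$$

So $x\mapsto F(x\,r(\theta'))$ belongs to $\mathcal I$ for every $\theta'$ in the support. Iterating, and then taking $\theta'=\theta$, proves (6).

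For each simple cycle $\gamma$, choose a loop $u'_\gamma$ of length at most $2q$ that visits $\gamma$. Let $u_\gamma$ be the same loop with $\gamma$ inserted. Then $A[\gamma]=A[u_\gamma]/A[u'_\gamma]$.

*Part (b).* Use a single loop, and let $F$ have as its roots exactly the at most $q^d$ values of $\xi$. By (6), the positive numbers $\xi r^n$ stay in a finite set, so $r=1$. Applying this to $u_\gamma$ and $u'_\gamma$ gives $A[\gamma]=B[\gamma]$.

*Part (a).* For any matrix $Q$ that is positive exactly on $E_i$,

$$\det(I-Q)=\sum_{\mathcal D}(-1)^{|\mathcal D|}\prod_{\gamma\in\mathcal D}Q[\gamma],$$

where $\mathcal D$ runs over families of vertex-disjoint simple cycles. Hence $\det(I-Q)\prod_\gamma Q[u'_\gamma]$ is a polynomial of degree at most one in each of the variables $Q[u_\gamma]$ and $Q[u'_\gamma]$. It lies in $\mathcal I$, because $A$ is stochastic.

Fix $\theta$ in the support, and let $Q_s(y,b)=A(y,b)^{1-s}B(y,b)^s$ on $E_i$. By (6), $\det(I-Q_s)=0$ for all integers $s\ge0$. This determinant is a finite sum of real exponentials in $s$, so by the Vandermonde determinant it vanishes for all real $s$.

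Since $A$ is irreducible and stochastic, $\operatorname{adj}(I-A)$ is a nonzero multiple of $\mathbf 1\pi$, where $\pi>0$ is the stationary row vector. Differentiating the determinant at $s=0$ gives

$$\sum_y\pi(y)\sum_bA(y,b)\log\frac{A(y,b)}{B(y,b)}=0.$$

Each inner sum is a Kullback–Leibler divergence, so $A=B$. ∎

**Lemma 2** *Let $\nu$ be a finitely supported law on tables whose rates on moves are at least $\lambda$. If all $A_c$ are stochastic, then $(\lambda\nu[a])^k\le C\,\mathrm{Def}_L(\nu)$, with $k\ge1$, $C$ and $L$ depending only on $q$. If instead $(A_c)_c$ takes at most $q^d$ values, the same holds for $a^\circ$, with constants depending only on $q$ and $d$.*

**Proof** We use the Łojasiewicz inequality [17, Corollary 2.6.7]. It states that if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^k\le C|F|$ for some integer $k\ge1$ and some $C$.

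Take $L$ from Lemma 1. Both sides of the claim depend on a bounded number of expectations. By Carathéodory's theorem we may assume that $\nu$ has a bounded number $R$ of atoms, chosen from its original support.

Consider all tuples $(\lambda,\theta_1,\dots,\theta_R,p_1,\dots,p_R)$ in which $\lambda\in[0,1]$, $p$ is a probability vector, and the tables satisfy the hypotheses. They form a compact semialgebraic set. On this set $\lambda\nu[a]$, respectively $\lambda\nu[a^\circ]$, vanishes wherever the defect does. This is trivial for $\lambda=0$, and it is Lemma 1 otherwise. Apply the inequality, and take the worst constants over the finitely many move graphs and starting pairs. ∎

## B From Directed Information to Bursts

Let $\nu_s$ be the conditional law of $X(s)$ given $\mathcal F^{S+j}_s$. We view it also as a law on tables, with starting pair $(X_j(s),X_i(s))$.

**Lemma 3** *For every $L$ and every $0<\tau\le1/D$,*

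$$\frac1T\int_0^{T-\tau}E\,\mathrm{Def}_L(\nu_s)\,ds\le C(q,L)\Big(\sqrt{D\tau}+\tau^{-L}\sqrt{f_j(S)}\Big).$$

**Proof** Put $\epsilon_t=E\|m^{S+j}_t-m^S_t\|_2$. Fix $s$, a time $t\in(s,s+\tau]$, and $b\in\Sigma_i$.

Let $X^\circ$ be the process obtained by deleting all rings of $Z\cup\{i,j\}$ after time $s$. If $Z$ does not ring in $(s,t]$, then $S$ has the same record up to $t$ in $X$ and $X^\circ$. Indeed, the nodes outside $Z$ that cannot be reached from $\{i,j\}$ without entering $Z$ have all their parents among themselves and $Z$. These nodes include $S\setminus Z$.

Let $\mathcal O_t$ be generated by $\mathcal F^{S+j}_s$ and the record of $S$ in $X^\circ$ up to $t$. Put $W_\omega(t)=E[w_\omega(X(s))\mid\mathcal O_t]$, so that $W_\omega(s)=\nu_s[w_\omega]$.

*Step 1: one word.* Represent $m^S_t(b)$ by a measurable $[0,1]$-valued function of $t$ and the records of $S\cup\{i\}$. Let $\omega$ have length $l\le L$, and let $\mathbf t=(t_1<\dots<t_l)$ lie in $(s,t)$. Evaluate that function on the true records up to $s$, continued by the record of $S$ in $X^\circ$ and by the $i$-letters of $\omega$ at their assigned times. Call the result $\Psi(\omega,\mathbf t,t)$. It is $\mathcal O_t$-measurable and does not involve the $j$-letters. We claim that

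$$\int E\big|W_{\omega b}(t)-\Psi(\omega,\mathbf t,t)\,W_\omega(t)\big|\,d\mathbf t\le e\,\big(\epsilon_t+D\tau^{l+1}\big). \tag{8}$$

Let $\Phi=0$ unless the moves of $i$ and $j$ in $(s,t]$ spell $\omega$. If they do, let $\Phi$ be the sign of the difference in (8), computed from the actual times and the actual record of $S$. Since $\Phi$ is $\mathcal F^{S+j}_t$-measurable,

$$\big|E\big[\Phi\,\big(K_i(X(t),b)-m^S_t(b)\big)\big]\big|\le\epsilon_t.$$

Split this expectation by the number of rings of $Z\cup\{i,j\}$ in $(s,t]$. Having exactly the $l$ rings required by $\omega$, at times $\mathbf t$, has density $e^{-D(t-s)}$. Given these rings, the past and all other randomness, their labels spell $\omega$ with probability $w_\omega(X(s))$. This part therefore equals $e^{-D(t-s)}$ times the left side of (8). In the remaining part, $\Phi\ne0$ requires $l$ rings in the prescribed order and one further ring. That has probability at most $\tau^l\cdot D\tau$, which proves (8).

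*Step 2: $S$ reveals little during a typical window.* Let $v_\omega(s)=E\operatorname{Var}(w_\omega(X(s))\mid\mathcal F^{S+j}_s)$. Apply the estimator $W_\omega(t)$ to the actual record of $S$, and use it to predict $w_\omega(X(s+\tau))$. Unless $Z\cup\{i,j\}$ rings in the window, its error equals $w_\omega(X(s))-W_\omega(t)$. Hence

$$v_\omega(s+\tau)\le E\big(w_\omega(X(s))-W_\omega(t)\big)^2+D\tau.$$

By orthogonality,

$$E\big(W_\omega(t)-W_\omega(s)\big)^2\le\eta_\omega(s)^2:=v_\omega(s)-v_\omega(s+\tau)+D\tau .$$

The differences telescope when integrated over $s$, so $\frac1T\int_0^{T-\tau}\eta_\omega(s)\,ds\le\sqrt{2D\tau}$.

*Step 3: two words.* Divide the window into $(L+1)^2$ equal cells, and choose an independent uniform time in each. Place the $k$-th $i$-letter of a word in cell $k(L+1)$. For $k\ge0$, place the $j$-letters preceded by exactly $k$ $i$-letters in cells $k(L+1)+1,\ k(L+1)+2,\dots$. If the word has $k$ $i$-letters in all, take $t$ from cell $(k+1)(L+1)$.

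Words with the same $i$-letters now have the same $\Psi$. The density of $(\mathbf t,t)$ is at most $C\tau^{-l-1}$, so Steps 1 and 2 give

$$E\big|\nu_s[w_{\omega b}]-\Psi\,\nu_s[w_\omega]\big|\le\eta_{\omega b}(s)+\eta_\omega(s)+CD\tau+C\tau^{-L-1}\int_s^{s+\tau}\epsilon_t\,dt.$$

Each term of the defect is at most the sum of these absolute differences for $\omega$ and $\omega'$. Sum over the terms and integrate over $s$. Finally, $\frac1T\int_0^T\epsilon_t\,dt\le\sqrt{2f_j(S)}$ by (2). ∎

**Proof of Theorem 2** We may assume $\alpha>0$. We have $\frac1T\int_0^{T-\tau}E\,\nu_s[a]\,ds\ge\alpha-\tau$. For $\tau\le\min(\alpha/2,1/D)$, Lemmas 2 and 3 and Jensen's inequality give

$$(\lambda\alpha/2)^k\le C\Big(\sqrt{D\tau}+\tau^{-L}\sqrt{f_j(S)}\Big).$$

Take $\tau$ to be a small constant multiple of $(\lambda\alpha)^{2k}/D$, so that $C\sqrt{D\tau}$ is at most half the left side. Then $\sqrt{f_j(S)}\ge\tau^L(\lambda\alpha/2)^k/(2C)$. Since $\lambda\alpha/D\le1/2$, the constants can be absorbed into the exponent. Part (b) is the same argument with $a^\circ$ and $\beta$. ∎

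## C The Characterization

**Proof of Theorem 1(a)** Use the shield $V\setminus\{i,j\}$ and let $\tau\to0$ in Lemma 3. We obtain a time $s>0$ at which, almost surely, $\mathrm{Def}_L(\nu_s)=0$ for all $L$. Every configuration has positive probability at time $s$, so Lemma 1(b) gives (C1).

Now work on the event $X_i(s)=o$. Let $\nu^c$ be $\nu_s$ reweighted by a path of $j$ from $X_j(s)$ to $c$, and normalized. As in (4), $\nu^c[A_{c,z}[v]]$ does not depend on $c$, for any walk $v$ from $o$. Take $v$ to be a concatenation of loops followed by $P_y$.

Loop weights are products of cycle weights, and they determine the cycle weights. So they depend only on the class of $z$, and they separate the classes. Some polynomial in them is therefore the indicator of a given class $\mathcal C$. It follows that $\nu^c[\mathbf 1_{\mathcal C}(z)h_{c,z}]$ does not depend on $c$.

The measures $E[\mathbf 1_{X_i(s)=o}\,\nu^c]$ satisfy the same identity and charge every context. Since $h_{c,z}(o)=1$, they give $\mathcal C$ equal mass. Normalizing them on $\mathcal C$ yields (C2). ∎

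**Proof of Theorem 1(b)** We build an intertwining in the sense of Rogers and Pitman [16]. The number $h_{c,z}(y)A_{c,z}(y,b)/h_{c,z}(b)$ is a ratio of two loop weights, as one sees by appending a path from $b$ to $o$. So (C1) gives, for $z\in\mathcal C$,

$$A_{c,z}(y,b)=\Gamma_{\mathcal C}(y,b)\,\frac{h_{c,z}(b)}{h_{c,z}(y)} \tag{9}$$

for some matrix $\Gamma_{\mathcal C}$. Let $\bar h_{\mathcal C}$ be the common vector in (C2), and set

$$\pi_{c,y}(z)=\frac{\rho_c(z)h_{c,z}(y)}{\bar h_{\mathcal C}(y)},\qquad \bar A_{\mathcal C}(y,b)=\Gamma_{\mathcal C}(y,b)\frac{\bar h_{\mathcal C}(b)}{\bar h_{\mathcal C}(y)}.$$

On each class, $\pi_{c,y}$ is a positive probability vector, and

$$\pi_{c,y}(z)A_{c,z}(y,b)=\bar A_{\mathcal C}(y,b)\,\pi_{c,b}(z). \tag{10}$$

Define the remaining rates in configuration $(c,y,z)$ as follows.

- Node $j$ makes each move $c\to c'$ at rate $\varepsilon\pi_{c',y}(z)/\pi_{c,y}(z)$.
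- The context moves to a $z'$ in another class at rate $\varepsilon\pi_{c,y}(z')$.
- The context moves to a $z'\ne z$ in the same class at rate $\pi_{c,y}(z')R(z')$. Here $R(z')$ is the total rate, at $(c,y,z')$, of moves of $i$, moves of $j$ and changes of class.

All these rates are positive. The total rate of the third node is at most $1-\pi_{c,y}(z)+O(\varepsilon)$, so every node has total rate at most one when $\varepsilon$ is small.

Observe $i$, $j$ and the class, and suppose that the conditional law of $z$ is $\pi_{c,y}$ on the current class. Every observed event preserves this property, by (10) and the first two rules. Between observed events, the unnormalized conditional law evolves by $\mathcal L-\operatorname{diag}R$, where $\mathcal L$ is the generator of the third rule. With $\bar R=\sum_{z\in\mathcal C}\pi_{c,y}(z)R(z)$, we compute

$$(\pi_{c,y}\mathcal L)(z')=\pi_{c,y}(z')\big(R(z')-\bar R\big).$$

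So $\pi_{c,y}$ is a left eigenvector of $\mathcal L-\operatorname{diag}R$, and the property is preserved between events too.

Consequently, if the property holds at time zero, the observed triple is a Markov chain. In it, each move of $j$ has rate $\varepsilon$, each change of class has rate $\varepsilon$, and $i$ has rates $\bar A_{\mathcal C}$. Start it in its stationary law, under which $j$ is independent of the pair formed by $i$ and the class. The network is then stationary, and the record of $j$ is independent of the record of that pair. In particular $m^{\{j\}}_t=m^\emptyset_t$. ∎

**Proof of Theorem 1(c)** Under (C1), equation (9) gives $A_{c',z}(y,b)=A_{c,z}(y,b)g(b)/g(y)$ for a positive vector $g$. If both matrices are stochastic, then $A_{c,z}g=g$. Irreducibility makes $g$ constant, so the matrices coincide. ∎

## D Large Conditioning Sets

**Proof of Theorem 3** An observer of $j$ can learn the rate of $i$ at two values of $j$ from two bursts. If $j$ then moves, this observer reacts at once, whereas $S$ needs time of order $1/|S|$ to notice. We now make this precise.

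*Choosing an entry.* By the triangle inequality along paths of $j$, $a(z)$ is at most a sum of at most $q^4$ terms

$$g(z)=|A_{c^0,z}(y,b)-A_{c^1,z}(y,b)|,\qquad (c^0,c^1)\in E_j,\quad (y,b)\in E_i.$$

Fix a term whose time-averaged expectation is at least $4\eta$, where $\eta=\alpha/(4q^4)$. Put $\zeta=\lambda^{3q}\eta/(2q^2)$.

Consider any Markov chain with transition probabilities at least $\lambda$ on $E_i$. Its entry $(y,b)$ can be estimated from $n$ steps by a number in $[0,1]$, with mean absolute error at most $e_n$, where $e_n\to0$ depends only on $q$ and $\lambda$. For instance, use the successors of the first $\lfloor\sqrt n\rfloor$ visits to $y$; every $q$ steps contain a visit with probability at least $\lambda^q$. Choose $n$ and $0<\tau\le\eta$ so that

$$e':=e_n+(2d+1)\tau\le\lambda\zeta/16.$$

Let $z$ be the context at time $s$. The times $s\le T-2\tau$ with $E\,g(z)\ge\eta$ have measure at least $\eta T$. Fix such an $s$, and a state $c_*$ with $E[g(z)\mathbf 1_{X_j(s)=c_*}]\ge\eta/q$.

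*The bursts.* Consider the following schedule in $(s,s+\tau]$.

1. Node $j$ follows a fixed simple path from $c_*$ to $c^1$.
2. Node $i$ moves $n$ times.
3. Node $j$ follows a fixed simple path to $c^0$.
4. Node $i$ moves $n+n'$ times, where $0\le n'<q$.

Let $l\le2n+3q$ be its length, and let $p=\tau^l/l!$. Let $\mathcal E$ be the event that $X_j(s)=c_*$, the moves of $i$ and $j$ follow this schedule, and $X_i(s+\tau)=y$. Put $U=\mathrm{pa}(i)\cup\{i\}$. Let $\mathcal R$ be the event that $U$ rings exactly $l$ times in the window, at the nodes and in the order of the schedule. Counting tuples of rings gives

$$P(\mathcal E)\le p,\qquad p/2\le P(\mathcal R)\le p,\qquad P(\mathcal E\setminus\mathcal R)\le p(d+1)\tau.$$

Given $\mathcal R$ and a past with $X_j(s)=c_*$, the probability of $\mathcal E$ is at least

$$\lambda^{2q}\big(A_{c^1,z}^nA_{c^0,z}^{n+n'}\big)(X_i(s),y).$$

These bounds sum over $n'$ to at least $\lambda^{3q}$. So we can choose $n'$ with

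$$E[\mathbf 1_{\mathcal E\cap\mathcal R}\,g(z)]\ge\zeta p. \tag{11}$$

For $r=0,1$, let $\hat k_r$ be the estimate from the first $n$ moves of the burst at $c^r$. Given $\mathcal R$ and the preceding moves, that burst is a Markov chain with matrix $A_{c^r,z}$. Hence

$$E\big[\mathbf 1_{\mathcal E\cap\mathcal R}\,|\hat k_r-A_{c^r,z}(y,b)|\big]\le pe_n.$$

*The last move.* Put $\delta=\tau/(|S|+1)$, $t=s+\tau+\delta$ and $K=K_i(X(t),b)$. Let $\mathcal E_0$ be the part of $\mathcal E$ on which neither $i$ nor $j$ moves in $(s+\tau,t]$. Let $\mathcal E_1$ be the part on which their only move there is $c^0\to c^1$. With $\delta_0=1$ and $\delta_1=\delta$, we have $P(\mathcal E_r)\le p\delta_r$.

On $\mathcal E_r\cap\mathcal R$ we have $K=A_{c^r,z}(y,b)$, unless another parent rings in this last interval. Therefore $E[\mathbf 1_{\mathcal E_r}|K-\hat k_r|]\le p\delta_re'$. Both $\mathcal E_r$ and $\hat k_r$ are $\mathcal F^{S+j}_t$-measurable, so the same bound holds with $m^{S+j}_t(b)$ in place of $K$. Writing $\Delta_t^2=E(m^{S+j}_t(b)-m^S_t(b))^2$, we obtain by Cauchy–Schwarz

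$$E\big[\mathbf 1_{\mathcal E_r}|m^S_t(b)-K|\big]\le\sqrt{p\delta_r}\,\Delta_t+2p\delta_re'. \tag{12}$$

Now compare two continuations of $\mathcal E\cap\mathcal R$ over the last interval. For $r=0$, no clock of $S\cup U$ rings. For $r=1$, exactly one rings, and it moves $j$ to $c^1$. Given the past, continuation $r$ has probability at least $\lambda\delta_r/2$.

The records of $S\cup\{i\}$ agree in the two continuations. So $m^S_t(b)$ takes the same value $\Psi$ in both, and $\Psi$ is determined at time $s+\tau$. The left side of (12) is thus at least

$$\frac{\lambda\delta_r}2\,E\big[\mathbf 1_{\mathcal E\cap\mathcal R}\,|\Psi-A_{c^r,z}(y,b)|\big].$$

Divide by $\lambda\delta_r/2$, add over $r$, and use (11):

$$\zeta p\le\frac4\lambda\Big(\sqrt{p/\delta}\;\Delta_t+2pe'\Big).$$

By the choice of $e'$, this gives $\Delta_t^2\ge(\lambda\zeta/8)^2p\delta$. It holds on a set of times $t$ of measure at least $\eta T$. By (2),

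$$f_j(S)\ge\frac\eta2\Big(\frac{\lambda\zeta}8\Big)^2\frac{\tau^{2n+3q+1}}{(2n+3q)!}\cdot\frac1{|S|+1}.\qquad∎$$

**Proof of Proposition 1** (a) Let $j$ flip at rate one. Let $i$ and the $m$ nodes of $S$ be clocked, each copying $j$ with probability $3/4$. The majority of the values recorded by $S$ during $(t-h,t]$ equals $X_j(t)$, except with probability at most $h+e^{-\Omega(mh)}$. Take $h=C\log m/m$. The resulting predictor of $K_i$ has time-averaged squared error $O(h)$. The predictor $m^S$ is at least as good, so (2) gives the claim.

(b) Let nodes 1 and 2 be independent stationary signs that flip at rate one. Let $K_i(x,b)=(1+\alpha bx_1x_2)/2$, with $X_i(0)$ independent of them. Given both sign paths, the record of $i$ has divergence at most $\alpha^2$ from its law at $\alpha=0$. So the mutual information between $X_2(t)$ and $\mathcal F^{\{1\}}_t$ is at most $\alpha^2$.

By Pinsker's inequality, $\mu_t=E[X_2(t)\mid\mathcal F^{\{1\}}_t]$ satisfies $E\mu_t^2\le2\alpha^2$. Since $m^{\{1\}}_t(b)=(1+\alpha bX_1(t)\mu_t)/2$, inequality (2) gives $f(\{1\})\le2\alpha^4$. It also gives $f_2(\{1\})\ge\alpha^2(1-2\alpha^2)/4\ge\alpha^2/8$. The bound on $f(\{2\})$ follows by symmetry. ∎

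**Proof of Corollary 1** During any interval of length $1/2$, the parents follow prescribed simple paths with probability at least $\kappa_0=(\lambda^q2^{-q-1}/q!)^d$. So every context has probability at least $\kappa_0$ at each time $t\ge1/2$. The strength of $j\to i$ therefore satisfies

$$\alpha\ge\kappa_0\bar a_j/2. \tag{13}$$

Setting the parents outside $S$ to arbitrary values gives an $\mathcal F^S_t$-measurable predictor of $K_i$. Its error in each coordinate is at most $d\max_{j\notin S}\bar a_j$. By (2),

$$f(V\setminus\{i\})-f(S)\le\frac{qd^2}{2\lambda}\max_{j\notin S}\bar a_j^2. \tag{14}$$

Suppose a parent with $\bar a_j\ge\varepsilon'$ is missing from $S_k$. By (13) and Theorem 3, each step $l\le k$ gained at least $\kappa/l$. Since $f\le q$, we get $k\le e^{q/\kappa}$. Choosing $\varepsilon'\le\varepsilon$ small enough in (14) proves (a). Part (b) follows from (13), (14) and Theorem 2(a) with $D\le4d+2$. ∎

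## E Finite Samples

**Lemma 4** *Let $T=1$, let all in-degrees be at most $d$, and let $|S|\le k$. Let $f^{(n)}(S)$ be (3) with true entropies. Then $f^{(n)}(S)\to f(S)$ as $n\to\infty$, uniformly over networks, sets $S$ and initial laws with the given $q,d,k$.*

**Proof** Fix $u$ and $t\in[u/n,(u+1)/n]$. Put $K=K_i(X(u/n),\cdot)$, $K_t=K_i(X(t),\cdot)$ and $\bar K=E[K\mid J^S_u]$. We first show that $E\|m^S_t-\bar K\|_2^2=O(1/n)$.

Start with $U=S\cup\{i\}\cup\mathrm{pa}(i)$, and declare failure if $U$ rings in slot $u+1$. Then examine slots $u,u-1,\dots,1$ in turn.

- If $U$ does not ring in the slot, continue.
- If $U$ rings exactly once, at $v$, and no parent of $v$ rings in the slot, add $\mathrm{pa}(v)$ to $U$.
- Otherwise declare failure.

Each of these slots fails with conditional probability at most $|U|(|U|+d)/n^2$, and it multiplies $E|U|^2$ by at most $1+(2d+d^2)/n$. So failure has probability $O(1/n)$.

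Let $\Xi$ consist of $X(0)$, the number of rings of each node in each slot, and the labels. Generate the positions of rings within slots from uniform variables independent of $\Xi$. Failure is determined by $\Xi$. Outside failure:

- $K_t=K$;
- $K$ and $J^S_u$ are functions of $\Xi$;
- the records of $S\cup\{i\}$ up to $t$ are functions of $J^S_u$ and the uniform variables.

Conditioning on the uniform variables gives

$$E\|K_t-m^S_t\|_2^2\ge E\|K-\bar K\|_2^2-O(1/n)\ge E\|K_t-\bar K\|_2^2-O(1/n).$$

Since $\bar K$ is $\mathcal F^S_t$-measurable, orthogonality proves the claim.

Next, $k'(b):=nP(Y_{u+1}=b\mid J^S_u)=\bar K(b)+O(1/n)$ for $b\in\Sigma_i$, and $k'(b)\in[0,1]$. Expanding the entropy gives

$$-H(Y_{u+1}\mid J^S_u)=\frac1nE\sum_b\phi(k'(b))-(1+\log n)\,P(Y_{u+1}\ne\text{blank})+O(n^{-2}).$$

The middle term does not depend on $S$, so it cancels in (3). Sum over $u$ and use the uniform continuity of $\phi$ on $[0,1]$. ∎

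**Proof of Theorem 4** Take $\kappa$ from Theorem 3 for strength $\kappa_0\bar a/2$, as in (13). Put

$$k=\lceil e^{2q/\kappa}\rceil,\qquad \varepsilon=\frac{\kappa}{8k},\qquad \vartheta=\frac{\kappa}{2k}.$$

Let $f$ be the objective for $T=1$ whose initial law is the empirical law of $X(0),\dots,X(M-1)$. The preceding results hold for every initial law, so they apply to this random one. Choose $n$ so that the error in Lemma 4 is at most $\varepsilon/2$.

Fix a set of at most $k+1$ nodes and a pattern of their initial states and symbols in a block. The indicator of this pattern, minus its probability given the start of the block, is a bounded martingale difference. Apply Azuma's inequality and a union bound over the $O(N^{k+1})$ choices. If $M\ge C\log(2N/\delta)$, then with probability at least $1-\delta$ all empirical pattern laws are within any prescribed constant of their laws under the empirical initial law. Entropy on a fixed alphabet is uniformly continuous. So we may assume that $|\hat f(S)-f(S)|\le\varepsilon$ for all targets and all $|S|\le k$.

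While a parent is missing, step $l$ increases $f$ by at least $\kappa/l-2\varepsilon\ge\kappa/(2l)$. Since $\sum_{l\le k}\kappa/(2l)>q$, the final set $S$ contains all parents. Then $f(S)-f(S\setminus\{j\})$ is zero for a non-parent and at least $\kappa/k$ for a parent. Its estimate errs by at most $\kappa/(4k)$, so the threshold $\vartheta$ separates the two cases. The algorithm makes $O(N^2)$ evaluations of $\hat f$, each in time $O(M)$. ∎
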